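# A short convergence proof for the multi-objective proximal gradient method with Bregman distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Fukuda and Yamashita proposed a Bregman proximal gradient method for multi-objective problems in which each objective is the sum of a relatively smooth function and a convex one. We derive its convergence theory from a single inequality, using no Lagrange multipliers, no minimax theorem and no continuity of merit functions or solution maps.

For a constant stepsize, or backtracking with a Bregman test, every accumulation point in the interior of the domain of the reference function is Pareto stationary. Boundary accumulation points are also stationary if the sequence converges or the smooth parts are convex. The same argument gives an $O(1/k)$ bound for a Bregman merit function when one objective is bounded below. It gives the original $O(1/k)$ bound when the smooth parts are convex and the original solvability assumption holds. It also gives the original linear rate, under that theorem's conditions on the convexity parameters and the reference function. Counterexamples show that, wherever our statements are narrower than the printed ones, the printed ones are false.

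**Keywords:** multi-objective optimization, proximal gradient method, Bregman distance, relative smoothness, Pareto stationarity.

## 1 Introduction

We study the problem

$$\min_{x\in\mathbf R^n}\ F(x)=(F_1(x),\dots,F_m(x))^\top,\qquad F_i=f_i+g_i, \tag{1}$$

where each $f_i$ is continuously differentiable and each $g_i$ is proper, closed and convex.

Descent methods for several objectives go back to Fliege and Svaiter [2]. Tanabe, Fukuda and Yamashita introduced a proximal gradient method for (1) in [3] and obtained its rates in [4]. Chen, Fukuda and Yamashita [1] replaced the Euclidean distance in that method by the Bregman distance of a reference function $\omega$. They also replaced Lipschitz continuity of $\nabla f_i$ by relative smoothness [5, 6]. Their main theorem, Theorem 4.1 of [1], asserts that accumulation points are Pareto stationary. Their Theorems 4.2–4.4 give rates.

The stationarity argument in [1] shows that the steps tend to zero and then invokes external results on merit functions. The convex rates in [1, 4] use multipliers of the subproblem. Chen, Tang and Yang [7] treat smooth objectives over a convex set, building on Sion's minimax theorem, continuity of the subproblem's solution map and a sufficient decrease estimate. Their majorization framework [8] also uses Sion's theorem, and it takes the passage to a stationary limit as an assumption. The argument closest to ours is that of Miyazaki, Ito and Yagishita [9, Lemma 3.2], who avoid multipliers for Euclidean steps and convex $f_i$.

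Our simplification is to compare the new iterate with the *partially linearized* objectives at an arbitrary test point (Lemma 3.1). This requires no convexity of $f_i$. The possibly discontinuous terms $g_i(x^k)$ cancel, so one can pass to the limit directly, and stationarity follows in a few lines. There is no need to show that the steps vanish, to sum any decrease, or to introduce a merit function. The linear rate follows from the same inequality and does not need the stationarity theorem.

Several ingredients are borrowed. Proposition 3.1 is the three-point argument of Chen and Teboulle [10]. Taking limits at a fixed test point is the scalar majorization argument of Razaviyayn, Hong and Luo [11]. The proof of the convex rate is a Bregman version of the one in [9]. Nested level sets are a standard tool in vector optimization; see, for example, [12].

Our theorems are numbered as in [1], and all our comments refer to that technical report. The statements differ from the printed ones as follows.

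1. Theorem 4.1 concerns accumulation points in $\operatorname{dom}\partial\omega$, as does the proof in [1]. We also cover boundary points when the sequence converges or the $f_i$ are convex. For arbitrary boundary points the assertion is false.
2. Backtracking uses a Bregman test. The Euclidean test printed in [1] is covered whenever its parameters stay bounded, as [1] asserts they do. Without that bound, the iterates can converge to a non-stationary point.
3. The printed non-convex bound is false for general $\omega$. We prove a Bregman version. When $\nabla\omega$ is $q$-Lipschitz we also prove the printed bound with $\alpha L$ replaced by $q\alpha L$.
4. In Theorems 4.3 and 4.4 we take the convexity hypotheses that the proofs in [1] use. The $f_i$ themselves are convex in the first, and their convexity parameter is relative to $\omega$ in the second. The other readings are false.

Section 2 fixes the notation. Section 3 describes the method and proves the basic inequality. Section 4 contains the four theorems, followed by the counterexamples, on which no proof depends.

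## 2 Preliminaries

Inequalities between vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm. We write

$$C:=\bigcap_{i=1}^m\operatorname{dom}g_i,\qquad D:=C\cap\operatorname{dom}\partial\omega .$$

Since $f_i$ may take the value $+\infty$, we understand its smoothness as follows: $f_i$ is lower semicontinuous on $\mathbf R^n$, and it is finite and $C^1$ on an open set containing $C$. Thus each $F_i$ is lower semicontinuous, and $F$ is finite exactly on $C$.

**Assumption 2.1.** The function $\omega$ is proper, closed and convex, and it is differentiable at every point of $\operatorname{dom}\partial\omega$. Moreover, $C\subseteq\operatorname{dom}\omega$, the function $\omega$ is $1$-strongly convex on $C$, and $D\ne\emptyset$.

The Bregman distance is $B_\omega(y,x):=\omega(y)-\omega(x)-\nabla\omega(x)^\top(y-x)$. We use only the following textbook facts [13, Sections 23 and 25], [14, Chapter 5].

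- **(F1)** The set $\operatorname{dom}\partial\omega$ equals $\operatorname{int}\operatorname{dom}\omega$, and $\omega$ is $C^1$ on it.
- **(F2)** A proper, closed, strongly convex function has a unique minimizer.
- **(F3)** If $h$ is proper, $h-\frac\nu2\|\cdot\|^2$ is convex with $\nu\ge0$, and $\xi\in\partial h(x)$, then $h(y)\ge h(x)+\xi^\top(y-x)+\frac\nu2\|y-x\|^2$ for all $y$.
- **(F4)** If $h$ is proper and convex and $\operatorname{dom}h$ meets $\operatorname{int}\operatorname{dom}\omega$, then $\partial(h+\ell\omega)=\partial h+\ell\,\partial\omega$ for $\ell>0$.

In particular, (F3) gives

$$B_\omega(y,x)\ge\tfrac12\|y-x\|^2\qquad(x\in D,\ y\in C). \tag{2}$$

A point $x\in C$ is *Pareto optimal* if no $y$ satisfies $F(y)\le F(x)$ and $F(y)\neq F(x)$. It is *weakly Pareto optimal* if no $y$ satisfies $F(y)<F(x)$. It is *Pareto stationary* if

$$\max_i F_i'(x;d)\ge0\qquad\text{for all }d\in\mathbf R^n.$$

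The one-sided directional derivatives exist in $[-\infty,\infty]$ because the $g_i$ are convex.

## 3 The multi-objective proximal gradient method with Bregman distance

Assumption 2.1 and the following assumption are in force from now on.

**Assumption 3.1.** There is $L>0$ such that, for all $i$, $x\in D$ and $y\in C$,
$$f_i(y)\le f_i(x)+\nabla f_i(x)^\top(y-x)+LB_\omega(y,x).$$

For $x\in C$, define

$$M_i(y;x):=f_i(x)+\nabla f_i(x)^\top(y-x)+g_i(y),\qquad \psi_x(y):=\max_i\{M_i(y;x)-F_i(x)\}.$$

The function $\psi_x$ is closed and convex, has domain $C$, and vanishes at $x$. A finite maximum commutes with limits, so

$$\lim_{t\downarrow0}\frac{\psi_x(x+td)}{t}=\max_iF_i'(x;d). \tag{3}$$

For $x\in D$ and $\ell>0$, the subproblem is to minimize

$$\phi_{x,\ell}(y):=\psi_x(y)+\ell B_\omega(y,x).$$

Throughout, $\nu\ge0$ denotes any number such that every $g_i-\frac\nu2\|\cdot\|^2$ is convex on $C$. The choice $\nu=0$ is always allowed, and it suffices everywhere except in Theorem 4.4.

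**Proposition 3.1.** *The function $\phi_{x,\ell}$ has a unique minimizer $x^+=:p_\ell(x)$. It lies in $D$, and for all $y\in C$,*

$$\phi_{x,\ell}(x^+)+\ell B_\omega(y,x^+)+\tfrac\nu2\|y-x^+\|^2\le\phi_{x,\ell}(y). \tag{4}$$

*Proof.* Write $\phi_{x,\ell}=h+\ell\omega$, where $h$ is $\psi_x$ plus an affine function. By (F2), the minimizer exists and is unique. Since $x\in\operatorname{dom}h\cap\operatorname{int}\operatorname{dom}\omega$, (F4) gives $x^+\in\operatorname{dom}\partial\omega$ and $-\ell\nabla\omega(x^+)\in\partial h(x^+)$. Hence, by (F3),

$$h(y)\ge h(x^+)-\ell\nabla\omega(x^+)^\top(y-x^+)+\tfrac\nu2\|y-x^+\|^2 .$$

Adding $\ell\omega(y)$ to both sides gives (4). □

**Definition 3.1.** A sequence with $x^0\in D$ and $x^{k+1}=p_{L_k}(x^k)$ is *admissible* if there are constants $0<L_-\le L_+$ such that, for all $k$ and $i$, we have $L_-\le L_k\le L_+$ and

$$f_i(x^{k+1})\le f_i(x^k)+\nabla f_i(x^k)^\top(x^{k+1}-x^k)+L_kB_\omega(x^{k+1},x^k). \tag{5}$$

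As usual, we disregard the stopping test and consider infinite sequences.

**Lemma 3.1.** *Let $\{x^k\}$ be admissible. Then $F(x^{k+1})\le F(x^k)$ for all $k$. Moreover, for each $k$ and each $y\in C$, there is an index $i$ such that*

$$F_i(x^{k+1})+L_kB_\omega(y,x^{k+1})+\tfrac\nu2\|y-x^{k+1}\|^2\le M_i(y;x^k)+L_kB_\omega(y,x^k). \tag{6}$$

*Proof.* By (5), every index $i$ satisfies

$$F_i(x^{k+1})-F_i(x^k)\le\phi_{x^k,L_k}(x^{k+1})\le\phi_{x^k,L_k}(x^k)=0. \tag{7}$$

Choose $i$ attaining the maximum in $\psi_{x^k}(y)$, and insert the first inequality of (7) into (4). The term $-F_i(x^k)$ appears on both sides, and cancelling it leaves (6). □

### 3.1 Constant stepsize

**Algorithm 3.1.** Choose $x^0\in D$ and $\bar L\ge L$. For $k\ge 0$, set $L_k=\bar L$ and $x^{k+1}=p_{\bar L}(x^k)$.

By Assumption 3.1, this sequence is admissible with $L_-=L_+=\bar L$.

### 3.2 Backtracking procedure

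**Algorithm 3.2.** Choose $x^0\in D$, $L_{-1}=s>0$ and $\eta>1$. For $k\ge0$, let $L_k$ be the first of $L_{k-1},\eta L_{k-1},\eta^2L_{k-1},\dots$ for which $x^{k+1}=p_{L_k}(x^k)$ satisfies (5) for all $i$.

Only trial values below $L$ can be rejected. Hence this sequence is admissible with $L_-=s$ and $L_+=\max\{s,\eta L\}$. For both algorithms, $L_-$ and $L_+$ are the constants written $\beta L$ and $\alpha L$ in [1].

The test printed in [1] has $\frac12\|x^{k+1}-x^k\|^2$ in place of $B_\omega(x^{k+1},x^k)$. By (2), it implies (5). So that version also produces an admissible sequence whenever $\{L_k\}$ is bounded, for example when the $\nabla f_i$ are Lipschitz continuous.

## 4 Convergence analysis

In Sections 4.1 and 4.2, $\{x^k\}$ is any admissible sequence.

### 4.1 Convergence to Pareto stationary points

**Theorem 4.1.** *An accumulation point $x^*$ of $\{x^k\}$ is Pareto stationary in each of the following cases:*

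*(a) $x^*\in\operatorname{dom}\partial\omega$, which is automatic if $\omega$ is finite-valued;*

*(b) the whole sequence converges to $x^*$;*

*(c) every $f_i$ is convex on $C$. In this case $x^*$ is also weakly Pareto optimal.*

*Proof.* Monotonicity and lower semicontinuity give $F(x^*)\le F(x^k)$ for all $k$. In particular, $x^*\in C$. For any $y\in C$, (6) therefore yields

$$\max_i\{M_i(y;x^k)-F_i(x^*)\}\ge L_k\big[B_\omega(y,x^{k+1})-B_\omega(y,x^k)\big]. \tag{8}$$

(a) The right side of (8) is at least $-L_+B_\omega(y,x^k)$. Both $f_i$ and $\omega$ are $C^1$ near $x^*$, so passing to the limit along a subsequence converging to $x^*$ gives

$$\psi_{x^*}(y)\ge-L_+B_\omega(y,x^*).$$

This also holds for $y\notin C$, where the left side is $+\infty$. Put $y=x^*+td$, divide by $t$, and let $t\downarrow0$. Since $B_\omega(x^*+td,x^*)=o(t)$, (3) gives $\max_iF_i'(x^*;d)\ge0$.

(b), (c) The left side of (8) has nonnegative upper limit. Otherwise the nonnegative numbers $B_\omega(y,x^k)$ would eventually decrease by a fixed positive amount at every step. In case (b), it follows that $\psi_{x^*}(y)\ge0$. In case (c), we have $M_i(y;x^k)\le F_i(y)$, so $\max_i\{F_i(y)-F_i(x^*)\}\ge0$, which is weak Pareto optimality. Both inequalities are trivial for $y\notin C$. Again put $y=x^*+td$, divide by $t$, and let $t\downarrow0$. □

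### 4.2 Convergence rate analysis

The merit functions used in [1, 4] are

$$u_0(x):=\sup_y\min_i\{F_i(x)-F_i(y)\},\qquad w_1(x):=-\min_y\{\psi_x(y)+\tfrac12\|y-x\|^2\}.$$

For $x\in D$ we also use $v(x):=-\min_y\phi_{x,L_+}(y)\ge0$, whose smooth version appears in [7]. It vanishes exactly at the Pareto stationary points in $D$. One implication is the last step in the proof of Theorem 4.1(a). The other follows from $\psi_x(y)\ge\max_iF_i'(x;y-x)$.

Some statements below assume that, for some $q>0$,

$$B_\omega(y,x)\le\tfrac q2\|y-x\|^2\qquad(x\in D,\ y\in C). \tag{9}$$

This holds when $\nabla\omega$ is $q$-Lipschitz.

#### 4.2.1 The non-convex case

**Theorem 4.2.** *Suppose that some $F_i$ is bounded below, and put $\Delta:=F_i(x^0)-\inf F_i$. Then, for all $k\ge1$,*

$$\min_{0\le j<k}v(x^j)\le\frac{\Delta}{k}.$$

*If (9) holds, then also*

$$\min_{0\le j<k}w_1(x^j)\le\frac{\max\{1,qL_+\}\,\Delta}{k}.$$

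*Proof.* By (7) and $L_j\le L_+$, we have $v(x^j)\le F_i(x^j)-F_i(x^{j+1})$. Summing over $j<k$ proves the first bound.

For the second, let $t=1/\max\{1,qL_+\}$. For $x\in D$ and $y\in C$, convexity of $\psi_x$ and (9) give

$$-v(x)\le\phi_{x,L_+}(x+t(y-x))\le t\big(\psi_x(y)+\tfrac12\|y-x\|^2\big).$$

Minimizing over $y$ gives $t\,w_1(x)\le v(x)$. □

For $i$ in the index set $\mathcal J$ of [1], the number $\Delta$ is at most the constant $F_0^{\max}-F^{\min}$ used there.

#### 4.2.2 The convex case

Let $X^*$ be the set of weakly Pareto optimal points, and let $\Omega_k:=\{y\mid F(y)\le F(x^k)\}$. The next assumption is the one made in [1].

**Assumption 4.1.** For each $y\in\Omega_0$ there is $y^*\in X^*$ with $F(y^*)\le F(y)$. Moreover,

$$R:=\sup_{y^*\in X^*\cap\Omega_0}\ \inf\{B_\omega(z,x^0)\mid F(z)=F(y^*)\}<\infty .$$

**Theorem 4.3.** *Let every $f_i$ be convex on $C$. Then, for all $k\ge1$ and $y\in C$,*

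$$\delta(y):=\min_i\{F_i(x^k)-F_i(y)\}\le\frac{L_+B_\omega(y,x^0)}{k}. \tag{10}$$

*Under Assumption 4.1, it follows that $u_0(x^k)\le L_+R/k$.*

*Proof.* For both claims, only points $y$ with $\delta(y)>0$ matter. For $j<k$, monotonicity, (6) and $M_i(y;x^j)\le F_i(y)$ give

$$0<\delta(y)\le L_j\big[B_\omega(y,x^j)-B_\omega(y,x^{j+1})\big].$$

The bracket is positive, so we may replace $L_j$ by $L_+$. Summing over $j$ proves (10).

Since $\delta(y)>0$, we have $y\in\Omega_0$. Take $y^*$ as in Assumption 4.1. Every $z$ with $F(z)=F(y^*)$ satisfies $\delta(y)\le\delta(z)\le L_+B_\omega(z,x^0)/k$. Taking the infimum over $z$ gives $\delta(y)\le L_+R/k$. □

#### 4.2.3 The strongly convex case

**Theorem 4.4.** *Suppose that (9) holds and that, for some $\mu\in\mathbf R$ and all $i$, $x\in D$ and $y\in C$,*

$$f_i(y)\ge f_i(x)+\nabla f_i(x)^\top(y-x)+\mu B_\omega(y,x).$$

*Assume that $0\le q(L_+-\mu)<L_-+\nu$, and put*

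$$r:=\sqrt{\frac{q(L_+-\mu)}{L_-+\nu}}<1 .$$

*Then there is a Pareto optimal point $x^*$ such that $\|x^{k+1}-x^*\|\le r\|x^k-x^*\|$ for all $k$. In particular, $\|x^k-x^*\|\le r^k\|x^0-x^*\|$.*

*Proof.* If $y\in\Omega_{k+1}$, then $F_i(x^{k+1})\ge F_i(y)\ge M_i(y;x^k)+\mu B_\omega(y,x^k)$ for all $i$. Combining this with (6), (2) and (9), we obtain

$$\tfrac{L_-+\nu}{2}\|y-x^{k+1}\|^2\le(L_k-\mu)B_\omega(y,x^k)\le\tfrac{q(L_+-\mu)}2\|y-x^k\|^2 .$$

That is,

$$\|y-x^{k+1}\|\le r\|y-x^k\|\qquad(y\in\Omega_{k+1}). \tag{11}$$

For $k=0$ this implies $(1-r)\|y-x^0\|\le\|x^1-x^0\|$, so $\Omega_1$ is bounded. The nonempty closed sets $\Omega_1\supseteq\Omega_2\supseteq\cdots$ therefore have a common point $x^*$, and it satisfies (11) for every $k$.

Any $y$ with $F(y)\le F(x^*)$ is also a common point. By (11), $y=\lim_k x^k=x^*$. Hence $x^*$ is Pareto optimal. □

This is the constant of [1]. Our requirement $\nu\ge0$ loses nothing: the $g_i$ are convex, and replacing a negative $\nu$ by $0$ improves the bound. A parameter $\nu\ge0$ for the $g_i$ relative to $\omega$ is also allowed, because $\omega$ is $1$-strongly convex on $C$.

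### 4.3 Counterexamples to the unrestricted statements

All the examples have $m=1$ and satisfy Assumptions 2.1 and 3.1.

**Example 4.1 (constants and convexity hypotheses).** On $\mathbf R$, let $f=\omega=\frac q2x^2$ with $q>1$, let $g=0$, and take $x^0\ne0$. Then $L=1$ and $w_1(x^0)=qF(x^0)$. For $k=1$, the printed Theorem 4.2 claims $w_1(x^0)\le\bar LF(x^0)$, which fails when $1<\bar L<q$.

In the same example, $x^{k+1}=(1-1/\bar L)x^k$. If $\mu$ in Theorem 4.4 were the Euclidean parameter $q$, the claimed factor $r$ would tend to $0$ as $\bar L\downarrow q$. The true factor tends to $1-1/q>0$.

Finally, let $\omega=\frac12x^2$, $f=-\frac52x^2$, $g=\frac{11}2x^2$, $L=\frac12$, $\bar L=1$ and $x^0=1$. The function $F=3x^2$ is convex, but $x^1=\frac12$ and $u_0(x^1)=\frac34>\frac12=\bar LR$. So convexity of $F$ alone does not give Theorem 4.3.

**Example 4.2 (the Euclidean backtracking test).** On $\mathbf R$, let

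$$\omega(x)=\tfrac12x^2+\tfrac23|x|^{3/2},\qquad f(x)=\omega(x)-\tfrac{x}{10},\qquad g=0,\qquad x^0=-\tfrac1{100}.$$

Then $L=1$. At a point $x=-a$ with $0<a\le0.01$, we have $0.1\le-f'(x)\le0.21$. A trial point $y=p_\ell(x)$ satisfies $\ell(\omega'(y)-\omega'(x))=-f'(x)$, so $y>x$. The Euclidean test reads $B_\omega(y,x)\le\frac\ell2(y-x)^2$. It holds for large $\ell$, because $\omega$ is $C^2$ near $x$.

If $y\ge0$, then $\omega'(y)-\omega'(x)\ge\sqrt y+\sqrt a$ and $B_\omega(y,x)\ge\frac13(y^{3/2}+a^{3/2})$. Hence

$$\frac{B_\omega(y,x)}{\ell}\ge\frac{y^2+a^2}{0.63}>\frac{(y+a)^2}{2},$$

and $y$ is rejected. For every choice of $s$ and $\eta$, the iterates therefore increase to a limit $x^*\le0$. There $f'(x^*)\le-0.1$, so $x^*$ is not stationary.

The last example concerns the boundary. As reported in [15], Ding and Toh found non-KKT boundary accumulation points of entropic mirror descent, so the phenomenon is due to them. We have not seen their construction, and we give one that fits the present assumptions.

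**Example 4.3 (a non-stationary boundary accumulation point).** On $\mathbf R^2\times[0,1]$, let

$$\omega(x)=\tfrac12(x_1^2+x_2^2)+x_3\log x_3+(1-x_3)\log(1-x_3),$$

and let $g$ be the indicator function of $C=[-20,20]^2\times[0,1]$. For small $\tau>0$, define

$$P(\tau)=\tau-\tau^5,\qquad Z(\tau)=-\tau^{-4}\big(2+\sin(9\log\tau)\big),\qquad T=\frac{e^Z}{1+e^Z},$$

$$S=Z-Z\circ P,\qquad G=S-S\circ P-T,\qquad H(\tau)=\int_0^\tau\big(\sigma^5+G(\sigma)S'(\sigma)\big)\,d\sigma .$$

Say that $u$ has *order* $a$ if $u^{(j)}(\tau)=O(\tau^{a-j})$ for all $j\ge0$. In that case

$$u(\tau)-u(P(\tau))=\tau^5\int_0^1u'(\tau-\theta\tau^5)\,d\theta$$

has order $a+4$. The function $Z$ has order $-4$, and $T\le\exp(-\tau^{-4})$ has every order. Hence $S$ has order $0$, and $G$ and $H$ have order $4$. Taylor's formula gives

$$S(\tau)=8+4\sin(9\log\tau)-9\cos(9\log\tau)+O(\tau^4),$$

so $|S|<20$ for small $\tau$.

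Let $\chi$ be smooth, equal to $1$ on $[-1,1]$, and supported in $[-2,2]$. Set $f(x)=x_1x_3+E(x)$, where

$$E(x)=\chi(x_1/20)\,\chi(x_2/\varepsilon)\,\big[H(x_2)+G(x_2)(x_1-S(x_2))\big]\qquad\text{for }0<x_2<2\varepsilon,$$

and $E=0$ elsewhere. The order estimates show that $E\in C^2(\mathbf R^3)$ and $\|\nabla^2E\|=O(\varepsilon^2)$ uniformly. Fix $\varepsilon$ so small that $\|\nabla^2E\|\le\frac14$ and $|S|<20$ on $(0,\varepsilon)$. Since $\nabla^2\omega\succeq\operatorname{diag}(1,1,4)$, we have $\nabla^2f\preceq\frac34\nabla^2\omega$ on the interior of $\operatorname{dom}\omega$. So we may take $L=\frac34$ and $\bar L=1$.

For $0<\tau<\varepsilon$, put $X(\tau)=(S(\tau),\tau,T(\tau))$. Then $\nabla\omega(X(\tau))=(S,\tau,Z)$, and

$$\nabla f(X(\tau))=(T+G,\ H'-GS',\ S)=\nabla\omega(X(\tau))-\nabla\omega(X(P(\tau))).$$

Thus $p_1(X(\tau))=X(P(\tau))$. Starting from $X(\tau_0)$ with $0<\tau_0<\varepsilon$, Algorithm 3.1 generates $x^k=X(\tau_k)$, where $\tau_{k+1}=P(\tau_k)$.

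Now $\log\tau_k\to-\infty$ with increments tending to zero, so $9\log\tau_k\to0$ modulo $2\pi$ along a subsequence. Therefore $x^*=(-1,0,0)$ is an accumulation point. Since $F(-1,0,t)=-t$ for $0\le t\le1$, it is not stationary.

## 5 Conclusion

Inequality (6) carries the convergence theory of the Bregman proximal gradient method for (1). Passing to the limit in it gives stationarity of interior accumulation points. Summing it gives the convex rate, and restricting it to level sets gives the linear rate under the hypotheses of Theorem 4.4. The non-convex rate comes from the intermediate estimate (7). The examples show that the restrictions on boundary points, on the backtracking test and on the non-convex constant cannot simply be removed.
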